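# Small-weight two-layer Neural Networks for $n$-bit addition: cubic bounds for linear outputs and for many operands

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a two-layer threshold network for $n$-bit addition becomes when its weights are polynomially bounded. With exponential weights, $n$ hidden neurons and a second layer that merely sums are enough. We show that with polynomial weights in both layers, and each output sum required to lie within $1/5$ of its bit, the optimal number of hidden neurons is $n^3$ up to polylogarithmic factors. The upper bound, $O(n^3/\log n)$, also holds for thresholded outputs and improves the known bound by a factor $n$. For adding $k$ numbers, $\log n\le k\le n$, we prove the cubic lower bound for thresholded outputs as well. It is attained when neurons that differ only in their thresholds are counted once. Moreover, every threshold function of $n$ bits has a two-layer polynomial-weight network of $O(n^{5/2}\log n)$ neurons. All constructions are probabilistic.

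## 1 Introduction

Threshold neurons can add two $n$-bit numbers with a delay of only two layers. Gupta and Poonacha [1] gave three such architectures with $O(n)$ neurons. Their smallest, A3, computes the $n$ carries in the first layer and obtains each sum bit by summation alone. They also added $k$ numbers in two layers with $O(kn)$ neurons. These networks use exponential weights, and [1] ends by asking whether such weights can be avoided at little cost in neurons.

Polynomial weights and polynomial size suffice in two layers for addition [2, 3], for addition of many numbers [4], and for any single threshold function [5, 6]. The smallest published networks we know are those of Amano and Maruoka [7], with $O(n^4/\log n)$ neurons for addition and $\tilde O(n^5)$ for a threshold function. Kilic, Sima and Bruck [8] reduced the weights in the related network for comparison. The published lower bounds we know for these problems are at most linear; see [9].

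We determine the exponent for adders of the A3 type. We also determine it for adders of many numbers, when size is the number of distinct weighted sums. In both cases it is three. Thus the $n$ output bits gain at most a polylogarithmic factor from sharing a first layer. For two operands with thresholded outputs we improve the upper bound but do not prove a matching lower bound.

In §2, we fix the model and construct the adder. In §3, we treat $k$ operands and arbitrary threshold functions. In §4, we prove the lower bounds, which are the main results. In §5, we state what remains open.

## 2 Development of a small-weight Architecture

### 2.1 The model

Logarithms are to base 2, and $[E]$ is 1 if $E$ holds and 0 otherwise. A *$W$-form* is a sum $\varphi(x)=\sum_i w_ix_i$ of input bits with integer weights $|w_i|\le W$. A hidden neuron computes $[\varphi(x)\ge\theta]$.

For each output bit $s_j$, the second layer computes a real affine combination $F_j$ of the hidden neurons and the inputs. The network has

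- *linear outputs* if $|F_j-s_j|\le 1/5$ on all inputs;
- *threshold outputs* if $F_j\ge1$ when $s_j=1$ and $F_j\le-1$ when $s_j=0$.

A3 has linear outputs, with zero error. An ordinary output neuron $[F\ge0]$ with integer coefficients gives a threshold output on passing to $2F+1$.

The network has *weight* $W\ge2$ if its hidden neurons use $W$-forms and the absolute values of the coefficients of each $F_j$ sum to at most $W$. It is *small-weight* if $W=n^{O(1)}$. This covers every network of polynomial size whose individual weights are polynomially bounded.

The *number of sums* is the number of distinct forms in the first layer. It is at most the number of hidden neurons.

### 2.2 A sampling lemma

Each construction splits the target function into terms and replaces each term by random tests with small weights. We bound the wrong tests of all terms together, as in the random construction of tree codes [10]. This saves a factor $n$ over bounding them term by term, as is done in [7, 8].

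**Lemma 1** *Let $f=\sum_l\Delta_l$ be a finite sum of functions on a finite set $U$. Let $h_l$ be random functions with $|h_l-\Delta_l|\le2$ and*

$$\sum_l\Pr[h_l(x)\ne\Delta_l(x)]\le\delta\le 1/200\qquad\text{for every }x\in U.$$

*Then for some $t=O(1+\log|U|/\log(1/\delta))$ there are outcomes $h_{l,1},\dots,h_{l,t}$ of each $h_l$ such that $\big|f-\frac1t\sum_{l,r}h_{l,r}\big|\le 1/15$ on $U$.*

**Proof** Draw all outcomes independently. At a fixed $x$, the number of wrong ones is a sum of independent indicators with mean at most $t\delta$. By the Chernoff bound, it reaches $t/30$ with probability at most $(30e\delta)^{t/30}$. For a suitable $t$ of the stated order this is below $1/|U|$. So some draw has fewer than $t/30$ wrong outcomes at every $x$. ∎

### 2.3 Architecture B1

**Theorem 1** *Two $n$-bit numbers can be added by a small-weight two-layer network with $O(n^3/\log n)$ hidden neurons, with either linear or threshold outputs.*

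**Proof** Let $a_i,b_i$ be the input bits, with $i=0$ least significant, and let $d_i=a_i+b_i-1$. The carry out of position $j$ is

$$c_j=\sum_{i\le j}\Delta_i,\qquad \Delta_i=[\,d_i=1\text{ and }d_l=0\text{ for all }i<l\le j\,]. \tag{1}$$

Choose $z_l$ independently and uniformly from $\{1,\dots,200n^2\}$, put $\psi=\sum_{i<l\le j}z_ld_l$, and let

$$h_i=[\,3\psi+a_i+b_i\ge2\,]-[\,\psi\ge1\,]=[\,d_i=1\text{ and }\psi=0\,]. \tag{2}$$

This differs from $\Delta_i$ only if $\psi=0$ although some $d_l$ in it is nonzero. That event has probability at most $1/(200n^2)$.

Apply Lemma 1 with $\delta=1/(200n)$ and $|U|=4^n$. Then $t=O(n/\log n)$, and $c_j$ is approximated within $1/15$ using at most $2nt$ neurons. Substitute these approximations in $s_n=c_{n-1}$ and in the identity behind A3,

$$s_j=a_j+b_j+c_{j-1}-2c_j\qquad(c_{-1}=0). \tag{3}$$

The resulting $F_j$ has error at most $1/5$. Also, $2tF_j-t$ is a threshold output with integer coefficients. ∎

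## 3 Extension to other functions

### 3.1 Architecture B2: addition of $k$ numbers

**Theorem 2** *For $2\le k\le n$, $k$ numbers of $n$ bits can be added by a small-weight two-layer network with $O(n^3)$ sums, with either linear or threshold outputs.*

**Proof** Let $u_i\in\{0,\dots,k\}$ be the sum of the bits in position $i$, with $u_i=0$ for $i\ge n$. Fix an output position $j$, and put $V_l=\sum_{l\le i\le j}u_i2^{i-l}$. Since $V_0<2k\cdot2^j$,

$$s_j=\sum_{r=1}^{2k-1}(-1)^{r+1}[V_0\ge r2^j].$$

We have $V_l-u_l=2V_{l+1}$ and $V_{j+1}=0$. Telescoping $[2^lV_l\ge r2^j]$ over $l$ gives $s_j=\sum_{l=0}^j\Delta_l$, where

$$\Delta_l=\sum_{r=1}^{2k-1}\ \sum_{0\le v<u_l}(-1)^{r+1}\,[\,V_l-v-r2^{j-l}=0\,]. \tag{4}$$

The contributing values of $r$ are consecutive and each contributes once, so $|\Delta_l|\le1$.

Choose $p$ uniformly among the first $P$ primes. Define $h_l$ by testing the equalities in (4) modulo $p$ and clipping the result to $[-1,1]$. At most $2k^2$ integers are tested, and each nonzero one has $O(n)$ prime divisors. Hence a suitable $P=O(n^5)$ gives $\delta\le1/(200n)$. Taking $U=\{0,\dots,k\}^n$ in Lemma 1 gives $t=O(n)$.

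Now $h_l$ depends only on $u_l$ and $V_l\bmod p$. It is therefore a function of the single form

$$\varphi=u_l+(k+1)\sum_{l\le i\le j}(2^{i-l}\bmod p)\,u_i .$$

This form has polynomial weights and polynomially many values. So $h_l$ is an affine combination of polynomially many neurons $[\varphi\ge\theta]$, with integer coefficients of magnitude at most 2. There are $O(n)$ choices each of $j$, $l$ and the sample. Threshold outputs are obtained as in Theorem 1. ∎

### 3.2 Arbitrary threshold functions

Truncating the weights and reducing them modulo primes follows [6, 7]. Our savings come from Lemma 1 and from choosing residues with mean zero.

**Theorem 3** *Every threshold function of $n$ bits has a small-weight two-layer network with $O(n^{5/2}\log n)$ hidden neurons, with either a linear or a threshold output.*

**Proof** By [11] we may write $f=[\sum_{i=0}^nw_ix_i\ge1]$, with $x_0=1$, integers $|w_i|<2^N$, and $N=\Theta(n\log n)$. Put

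$$V_l=\sum_i\lfloor w_i/2^l\rfloor x_i,\qquad \beta_l=V_l-2V_{l+1}.$$

The coefficients of $\beta_l$ are 0 or 1. Since $V_N\le0$ and $[V_{l+1}\ge1]=[V_l-\beta_l\ge1]$, telescoping gives

$$f=\sum_{l<N}\Delta_l,\qquad\Delta_l=[\,1\le V_l\le\beta_l\,]. \tag{5}$$

Choose $p$ uniformly among the first $P$ primes above $n+1$. Replace each coefficient of $V_l$, independently, by its residue $r\in[0,p)$ or by $r-p$, with probabilities that make the mean zero. Call the result $\tilde V$. With $Q=\lceil10\sqrt{n+1}\,\rceil$, let

$$h_l=\sum_{|q|\le Q}\big([\tilde V-qp\ge1]-[\tilde V-\beta_l-qp\ge1]\big)\in\{0,1\}. \tag{6}$$

There are two ways for $h_l$ to be wrong.

*Case (i): $\Delta_l=0$ and $h_l=1$.* Then $p$ divides a nonzero integer $V_l-v$ with $1\le v\le n+1$. This has probability $O(nN/P)$.

*Case (ii): $\Delta_l=1$ and $h_l=0$.* Then $|\tilde V|>Qp$. Given $p$, the variance of $\tilde V$ is at most $(n+1)p^2/4$. By Chebyshev's inequality the probability is at most $1/400$. By (5), at most one $l$ has $\Delta_l=1$.

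A suitable $P=O(nN^2)$ thus gives $\delta\le1/200$. Lemma 1 applies with $t=O(n)$, and the network has at most $2(2Q+1)Nt$ hidden neurons. ∎

## 4 On optimality of B1 and B2

Let $\lambda=\log(nW)$. The constants in $\Omega(\cdot)$ are absolute, and we have not optimized the powers of $\lambda$.

**Theorem 4** *A two-layer network of weight $W$ with linear outputs that adds two $n$-bit numbers has $\Omega(n^3/\lambda^{32})$ sums, and hence at least that many hidden neurons.*

**Theorem 5** *For $k\ge2$, a two-layer network of weight $W$ with threshold outputs that adds $k$ numbers of $n$ bits has $\Omega\big(n^3/(\lambda^{25}W^{2/k})\big)$ sums, and hence at least that many hidden neurons.*

If $W\le n^c$, the exponent in Theorem 5 is at least $3-2c/k$. For fixed $c$ and $k\ge\log n$, the factor $W^{2/k}$ is bounded by a constant.

The proof has four steps. Step 1 finds a short window of bits to which all but about a $1/n$ fraction of the forms respond weakly. Step 2 supplies weightings of the window that cancel weak responses almost exactly. Step 3 uses these tools to show that a set of forms able to compare $x$ with every number $y$ has nearly $n^2$ members. Step 4 uses them again to extract such a set from about a $1/n$ fraction of an adder.

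We write $\varphi[\mu]$ for the distribution of $\varphi(x)$ when $x$ is drawn from $\mu$. A set stands for its uniform distribution. The norm $\|\cdot\|$ of a signed measure is its $\ell_1$ norm, so $\|\alpha*\beta\|\le\|\alpha\|\|\beta\|$ for convolutions. Lists of forms may contain repetitions.

### STEP 1: Finding a window

Arrange some input bits in an array with $h$ rows and $\ell$ columns. Let $\varphi^s$ be the part of the form $\varphi$ in column $s$.

**Lemma 2** *Take $m$ forms such that each $\varphi^s$ has at most $R$ values, where $R\ge2$. Let $Z$ be a subset of these forms with $12\ell|Z|\log R\le h$, and let $\eta>0$. There are a row $i$ and, for each column $s$, nonempty sets $X_{s,0},X_{s,1}\subseteq\{0,1\}^h$ such that:*

*(a) All strings of $X_{s,0}\cup X_{s,1}$ agree before row $i$, and those of $X_{s,e}$ have the bit $e$ in row $i$.*

*(b) For $\varphi\in Z$, $\varphi^s$ is constant on $X_{s,0}\cup X_{s,1}$.*

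*(c) All but at most $24m\ell\log R/(\eta^2h)$ of the forms are* smooth, *meaning that $\|\varphi^s[X_{s,1}]-\varphi^s[X_{s,0}]\|\le\eta$ for every $s$.*

*If $Z$ is empty, the bits after row $i$ are unrestricted, and the rows before $i$ may be reset to any fixed values.*

**Proof** In each column, classify the strings by the values of $\varphi^s$ for $\varphi\in Z$. Let $X_s$ be a largest class, so that $\log|X_s|\ge h-|Z|\log R$. Draw a uniform row $i$, and in each column draw $\xi$ uniformly from $X_s$. Let $X_{s,e}$ consist of the strings of $X_s$ that begin with $\xi_{<i}$ followed by $e$. Then (a) and (b) hold.

Call a column *balanced* if $\pi=\Pr[\xi_i=1\mid\xi_{<i}]$ lies in $[1/4,3/4]$. Both sets are then nonempty. Let $H$ be the binary entropy function. By the chain rule,

$$\mathbb E\,[1-H(\pi)]\le|Z|\log R/h.$$

An unbalanced column has $1-H(\pi)>1/6$. Hence all columns are balanced with probability at least $1-6\ell|Z|\log R/h\ge1/2$.

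For any form and column, the chain rule also gives

$$\sum_{i=1}^h I(\xi_i;\varphi^s(\xi)\mid\xi_{<i})\le\log R. \tag{7}$$

Suppose the column is balanced and the distance in (c) exceeds $\eta$. By Pinsker's inequality, the mutual information at that prefix is at least $\pi(1-\pi)\eta^2/(2\ln2)\ge\eta^2/8$. By (7), this happens with probability at most $8\log R/(\eta^2h)$.

The expected number of such pairs (form, column) is therefore at most a third of the bound in (c). By Markov's inequality, that bound is exceeded with probability at most $1/3$. So some outcome has all columns balanced and satisfies (c).

If $Z$ is empty, $X_s$ is the whole cube. Changing the prefix then translates both distributions in (c) by the same amount. ∎

For $u\in\{0,1\}^\ell$, let $P_u$ draw the columns independently, column $s$ from $X_{s,u_s}$. Row $i$ then equals $u$. Write $u^I=\prod_{s\in I}u_s$. The distribution $\varphi[P_u]$ is the convolution over $s$ of

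$$\varphi^s[X_{s,0}]+u_s\big(\varphi^s[X_{s,1}]-\varphi^s[X_{s,0}]\big).$$

Expanding it, we get for every smooth form

$$\varphi[P_u]=\sum_{I}u^I\alpha_I,\qquad\|\alpha_I\|\le\eta^{|I|}, \tag{8}$$

where the signed measures $\alpha_I$ do not depend on $u$.

In particular, let $\eta=1/(2\ell)$, and let $\sigma$ be a signed measure whose moments satisfy $|\sum_u\sigma(u)u^I|\le C\,2^{|I|-D}$ for all $I$. Then every smooth form has

$$\Big\|\sum_u\sigma(u)\,\varphi[P_u]\Big\|\le C\,2^{-D}(1+2\eta)^\ell\le3C\,2^{-D}. \tag{9}$$

### STEP 2: Cancelling low moments

The next lemma restates known results in dual form. Part (a) is the Nisan–Szegedy bound for OR [12], with square interpolation nodes as in [13]. Part (b) is Beigel's bound for ODD-MAX-BIT [14]. We include proofs to fix the constants. Strings are compared as binary numbers.

**Lemma 3** *Let $D\ge2$ be an integer and $q=25D^2$.*

*(a) For every $v\in\{0,1\}^q$ there is a signed measure $\rho$ on $\{0,1\}^q\setminus\{v\}$ with $\|\rho\|\le5/4$ such that $p(v)=\sum_u\rho(u)p(u)$ for all polynomials $p$ of degree at most $D$.*

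*(b) There are $v\in\{0,1\}^{qD}$ and distributions $\omega^+$ on $\{u>v\}$ and $\omega^-$ on $\{u<v\}$ whose moments of degree at most $D$ differ by at most $2^{-D}$.*

**Proof**

(a): The average of $p$ over the strings at Hamming distance $\tau$ from $v$ is a polynomial in $\tau$ of degree at most $D$. Recover its value at 0 by Lagrange interpolation from the nodes $1$ and $25r^2$, $1\le r\le D$. The coefficient of the node 1 is

$$\prod_{r=1}^D\Big(1-\frac1{25r^2}\Big)^{-1}\le\Big(1-\frac{\pi^2}{150}\Big)^{-1}<1.08 .$$

The coefficient of the node $25r^2$ has magnitude

$$\frac{1}{25r^2-1}\cdot\frac{2\,(D!)^2}{(D-r)!\,(D+r)!}\le\frac1{12r^2}.$$

The magnitudes total less than $5/4$. Spread each coefficient uniformly over the strings at its distance.

(b): Use $D$ blocks of $q$ bits, with block 1 least significant. Let $v$ be all zeros in odd blocks and all ones in even blocks. If $r$ is the highest block in which $u$ differs from $v$, then $u>v$ for odd $r$ and $u<v$ for even $r$.

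Split the measure of (a) for block $r$ into positive and negative parts, $\rho_r^+-\rho_r^-$. Its total mass is 1, so $\|\rho_r^+\|\ge1$ and $\|\rho_r^-\|\le1/8$.

Let $\mu_1=\kappa_1$ be a unit mass on a string that differs from $v$ in block 1 only. For $r\ge2$, block $r$ equals that of $v$ under $\kappa_{r-1}$. Replace it by the independent factor $\rho_r^+$ to get $\mu_r$, and by $\rho_r^-$ to get $\kappa_r$.

By (a), $\mu_r$ and $\kappa_{r-1}+\kappa_r$ have the same moments up to degree $D$. Hence so do $\mu_1-\mu_2+\dots\pm\mu_D$ and $\pm\kappa_D$, and $\|\kappa_D\|\le8^{1-D}$.

Normalize the sum of the odd $\mu_r$ to get $\omega^+$, and the sum of the even $\mu_r$ to get $\omega^-$. Both sums have mass at least 1, and their masses differ by at most $8^{1-D}$. The normalized moments therefore differ by at most $2\cdot8^{1-D}\le2^{-D}$. ∎

### STEP 3: Forms that serve every comparison

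**Lemma 4** *Let $\Phi$ be a list of $m$ $W$-forms on $\{0,1\}^N$, where $N\ge2$, and let $T\ge1$. Suppose that for every $y\in\{0,1\}^N$ there are functions $g_\varphi$ with $\sum_\varphi\sup|g_\varphi|\le T$ such that*

$$G(x)=\sum_{\varphi\in\Phi}g_\varphi(\varphi(x))$$

*is at least $1$ for $x>y$ and at most $-1$ for $x<y$. Then $m=\Omega\big(N^2/\log^{23}(NWT)\big)$.*

**Proof** We construct a $y$ for which $G$ must double repeatedly, in the spirit of [14]. Put

$$D=\lceil\log 6T\rceil,\quad\ell=25D^3,\quad h=\Big\lfloor\frac N{D\ell}\Big\rfloor,\quad R=NW+1,\quad\eta=\frac1{2\ell}.$$

Clearly $m\ge1$. If the claimed bound fails with a small enough constant, then

$$1152\,m\,\ell^4D\log^2R\le h^2. \tag{10}$$

Assume (10). Take $D$ consecutive segments of $h\ell$ bits, with segment 1 least significant. Set all remaining bits to 0 in both $x$ and $y$. Write each segment as an array whose rows are runs of $\ell$ consecutive bits, with the *most* significant row first.

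For $j=1,\dots,D$ in turn, apply Lemma 2 to segment $j$ with $Z=S_1\cup\dots\cup S_{j-1}$, and let $S_j$ be the set of forms that are not smooth there. Each $S_j$ has at most $96m\ell^3\log R/h$ members, so (10) ensures the hypothesis on $Z$ at every stage.

Take $v$ and $\omega^\pm$ from Lemma 3(b). Let segment $j$ of $y$ be any string in the support of $P_v$, and put $\nu_j^\pm=\sum_u\omega^\pm(u)P_u$. We have three facts.

1. Strings from $\nu_j^+$ are larger than segment $j$ of $y$, and strings from $\nu_j^-$ are smaller. This follows from Lemma 2(a).
2. If $\varphi\in S_i$ and $i<j$, then segment $j$ contributes the same value to $\varphi$ on $y$ and on the supports of $\nu_j^\pm$. This is Lemma 2(b).
3. If $\varphi\notin S_j$, then $\|\varphi[\nu_j^+]-\varphi[\nu_j^-]\|\le3\cdot2^{-D}\le1/(2T)$. This is (9) with $\sigma=\omega^+-\omega^-$ and $C=1$.

Fix the function $G$ belonging to this $y$. For signs $\epsilon_1,\dots,\epsilon_j$, let $E(\epsilon_1,\dots,\epsilon_j)$ be the mean of $G$ when each segment $i\le j$ is drawn independently from $\nu_i^{\epsilon_i}$ and the higher segments equal those of $y$. By fact 1,

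$$\epsilon_j\,E(\epsilon_1,\dots,\epsilon_j)\ge1. \tag{11}$$

Write $-^{r}$ and $+^{r}$ for runs of $r$ equal signs, and put $M_j=E(-^{j-1},+)-E(-^{j})$. For any sequence $\tau$ of further signs,

$$E(-^{i-1},+,\tau)-E(-^{i-1},-,\tau)\ge M_i-1. \tag{12}$$

Indeed, by fact 2 a form in $S_i$ contributes equally to the left side and to $M_i$. By fact 3, the other forms together contribute at most $1/2$ in magnitude to each.

Start from $(-^j)$ and change the signs in places $j-1,j-2,\dots,1$ to $+$, in that order. By (12),

$$E(+^{j-1},-)-E(-^j)\ge\sum_{i<j}(M_i-1).$$

By (11), $E(-^{j-1},+)\ge E(+^{j-1},-)+2$. Hence

$$M_j-1\ge1+\sum_{i<j}(M_i-1),$$

and by induction $M_j-1\ge2^{j-1}$. Thus $M_D>2^{D-1}\ge3T$. But $|G|\le T$ gives $M_D\le2T$, a contradiction. ∎

### STEP 4: Isolating one output of the adder

Let the adder have $m$ sums. Collecting the neurons that share a form gives

$$F_j=(\text{an affine function of the inputs})+\sum_\varphi g_{j,\varphi}(\varphi),\qquad\sum_\varphi\sup|g_{j,\varphi}|\le W. \tag{13}$$

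Since $s_0$ is not a threshold function, $m\ge1$. We may therefore assume that $n/\lambda^8$ exceeds a large constant, as both theorems are trivial otherwise. Put $N=\lfloor n/2\rfloor$ and $R=nW+1$.

Place $x$ in the lowest $N$ bits of the first operand and $2^N-1-y$ in those of the second. Any other operand is zero in these positions. The carry into position $N$ is then $[x>y]$.

We apply Lemma 2 to the higher positions, with $Z$ empty and now with the *least* significant row first. The random bits after the chosen row are thus too significant to affect a sum bit in that row. Neither the row nor the set $S$ of non-smooth forms depends on $x$ or $y$.

**(i) Proof of Theorem 4.** Put

$$D=\lceil\log240W\rceil,\quad q=25D^2,\quad\ell=q+1,\quad h=\lfloor N/\ell\rfloor,\quad\eta=1/(2\ell).$$

The array consists of $a_N,\dots,a_{N+h\ell-1}$ in rows of $\ell$ consecutive bits. All other bits in positions $N$ and above are 0. Lemma 2 gives a row and a set $S$ with

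$$|S|\le96m\ell^3\log R/h=O(m\lambda^9/n). \tag{14}$$

Fill the earlier rows with ones. Let $j$ be the highest position of the chosen row, set $a_j=0$, and let $u$ denote the other $q$ bits of that row. The incoming carry reaches position $j$ exactly when $u$ is all ones, so

$$s_j=[x>y]\cdot[u=1^q].$$

Take $\rho$ from Lemma 3(a) with $v=1^q$. Let $\sigma$ be the unit mass at $1^q$ minus $\rho$, and define

$$G_0(x)=\sum_u\sigma(u)\,\mathbb E\,F_j,$$

where the expectation is over the later rows. Since $\|\sigma\|\le9/4$, $G_0(x)$ is within $9/20$ of $[x>y]$.

Now consider the terms of (13). The moments of $\sigma$ vanish up to degree $D$, so the affine term contributes nothing. The higher moments have magnitude at most $9/4$, so (9) applies with $C=2$. The smooth forms therefore contribute at most $6\cdot2^{-D}W\le1/40$ in total, for all $x$ and $y$.

Let $G_1$ be the contribution of the forms in $S$. It is within $19/40$ of $[x>y]$, and in particular $S$ is nonempty. For fixed $y$, each of its terms is a function of the $x$-part of one form in $S$. Absorbing a constant into one term, we see that $G=40G_1-20$ satisfies the hypothesis of Lemma 4 with $T=90W+20$.

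Hence $|S|=\Omega(n^2/\lambda^{23})$. By (14), $m=\Omega(n^3/\lambda^{32})$. ∎

**(ii) Proof of Theorem 5.** Put $\ell=\min(k,\lceil\log4W\rceil)\ge2$, and set all operands after the first $\ell$ to zero. The array has one row for each position $N,\dots,2N-1$ and one column for each remaining operand. Take $\eta=(2W)^{-1/\ell}$, so that $\eta^{-2}\le4W^{2/k}$. Lemma 2 gives a row, at some position $j$, and a set $S$ with

$$|S|=O(m\lambda^2W^{2/k}/n). \tag{15}$$

Set every earlier row to $(1,0,\dots,0)$, so that the incoming carry reaches position $j$. If the chosen row equals $u$, then

$$s_j=[x>y]\oplus u_1\oplus\dots\oplus u_\ell .$$

Consequently

$$G_0(x)=2^{-\ell}\sum_u(-1)^{u_1+\dots+u_\ell}\,\mathbb E\,F_j$$

is at least 1 for $x>y$ and at most $-1$ otherwise.

The alternating sum annihilates every monomial in $u$ of degree below $\ell$. So the affine term of (13) contributes nothing. By (8), the smooth forms contribute at most $\eta^\ell W=1/2$ in total.

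Twice the contribution of the forms in $S$ thus satisfies the hypothesis of Lemma 4 with $T=2W$. Hence $|S|=\Omega(n^2/\lambda^{23})$, and (15) completes the proof. ∎

## 5 Conclusions

Removing exponential weights from an adder of the A3 type, with output error at most $1/5$, raises its optimal size to $n^3$ up to polylogarithmic factors. With threshold outputs, the same cubic law holds for the number of sums needed to add $k$ numbers, $\log n\le k\le n$. The $O(kn)$-neuron networks of [1] for that task therefore cannot keep their size under polynomial weights. The constructions also reduce the bounds of [7] from $O(n^4/\log n)$ to $O(n^3/\log n)$ for addition, and from $\tilde O(n^5)$ to $O(n^{5/2}\log n)$ for a threshold function.

Three problems remain open.

- For two operands with threshold outputs, Lemma 4 applied to the last carry gives only a nearly quadratic bound, against the cubic bound of Theorem 1. The proof of Theorem 4 uses the values of the outputs as well as their signs, and that of Theorem 5 needs a long parity.
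- B2 attaches many thresholds to each sum, so the optimal number of individual neurons for many operands is not determined.
- Unlike the networks of [7], ours are obtained by random choice. We do not know explicit networks of the same sizes.
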